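\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\FS}[1]{\|#1\|_F^2}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Relative-Error Column Selection via Adaptive Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paul, Magdon-Ismail and Drineas obtain a rank-$tk$ approximation of a matrix from $t$ adaptive calls to any $(1+\epsilon)$-accurate rank-$k$ column selection algorithm. Their error bound retains a multiple of the best rank-$k$ error. We remove all such terms: with a different residual, the same number of calls comes within a factor $(1+\epsilon)^t$ of the best rank-$tk$ error. This factor is exactly optimal among deterministic schemes that leave the inspection of unselected columns to the black box. With $qt$ calls the factor drops to essentially $(1+\epsilon/q)^t$, which is optimal to first order. We then open the box and compute one deterministic column order whose first $tc$ columns achieve the factor $1+(1+o(1))k/c$ at rank $tk$, as $c/k\to\infty$, for all $t$ simultaneously. The leading constant is optimal even for a single $t$.
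\end{abstract}

\section{Introduction}

The columns of a data matrix $A\in\R^{m\times n}$ usually have a meaning (a gene, a word, a sensor) that its singular vectors lack. This is why one seeks low-rank approximations built from a few actual columns.

\medskip
\noindent{\bf Column Subset Selection Problem, CSSP:} Given a target rank $k$, choose a matrix $C$ of $c$ columns of $A$ whose span contains a rank-$k$ approximation nearly as accurate as the truncated SVD $A_k$.
\medskip

Paul, Magdon-Ismail and Drineas~\cite{PMD} proposed to treat a CSSP-algorithm as a black box and boost it, calling it repeatedly on residuals that reflect the columns already chosen. We ask how much boosting can deliver. We give a booster with a purely relative error bound, prove matching lower bounds, and show what more is possible without the black box.

\subsection{Notation}

We write $X_j$ for a best rank-$j$ approximation of $X$, and
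$$\tau_j(X)=\FS{X-X_j},\qquad \tau_j=\tau_j(A).$$
For an index set $S$, $X_S$ consists of the columns in $S$ and $X[S]$ is the principal submatrix on $S$. Blocks are placed side by side in $[X,Y]$ and stacked in $[X;Y]$. The pseudoinverse is $X^+$, the semidefinite order is $\preceq$, and $\lambda_1\ge\lambda_2\ge\cdots$ are eigenvalues.

Among matrices of rank at most $r$ with columns in the span of $C$, the closest to $X$ in Frobenius norm is $(CC^+X)_r$. It equals $PX$ for an orthogonal projector $P$ of rank at most $r$ with range in that span~\cite[Lemma 2.3]{BDM}. If $V$ holds the top $r$ right singular vectors of $X$, comparison with $CC^+XVV^\top$ gives
\begin{equation}\label{eq:basic}
\FS{X-(CC^+X)_r}\le \tau_r(X)+\FS{(X-CC^+X)V}.
\end{equation}

\subsection{Our Contribution: Boosting to Relative Error}

The black box is that of~\cite{PMD}.

\begin{definition}[Relative error CSSP-algorithm]\label{def:box}
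Fix $c\ge k$ and $\epsilon>0$. On input $X$, the algorithm $\cA(X,k,c)$ returns a possibly random set $S$ of $c$ indices with
$$\Exp\,\FS{X-(X_SX_S^+X)_k}\le(1+\epsilon)\,\tau_k(X).$$
When $\rank(X)\le k$, we agree that $\cA$ returns columns spanning the range of $X$.
\end{definition}

For $\epsilon<1$, Theorem~1 of~\cite{PMD} bounds the error after $t$ calls. Summing a geometric series puts that bound in the form
\begin{equation}\label{eq:old}
\Exp\,\FS{A-(CC^+A)_{tk}}\le(1+\epsilon)^t\tau_{tk}
+\epsilon\sum_{i=1}^{t-1}(1+\epsilon)^{t-i}(\tau_{ik}-\tau_{tk}).
\end{equation}
The second term can exceed the first by an arbitrarily large factor. No better analysis of the same algorithm can remove it. Take $A=[I_{tk},0]$ with $c$ zero columns and $t\ge1+1/\epsilon$. Then $\FS{A}\le(1+\epsilon)\tau_k$, so $\cA$ may return the zero columns. The residual never changes, and the final error is $tk$ although $\tau_{tk}=0$.

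The trouble is that $\cA$ may err in proportion to everything outside the top $k$ singular values, including those that later rounds are meant to capture. Algorithm~1 hides these singular values from $\cA$. It can also spend $q$ calls on each round, through a routine {\sc Refine} given in Section~\ref{sec:upper}.

\begin{framed}
\noindent{\bf Algorithm 1: Adaptive Boosting}\\
{\bf Input:} $A$; rank $k$; columns per call $c$; rounds $t$; calls per round $q$.\\
{\bf Output:} at most $qtc$ columns $C=A_S$.
\begin{enumerate}\itemsep0pt
\item $S=\emptyset$; $E^0=A$.
\item For $\ell=1,\dots,t$:
\begin{enumerate}\itemsep0pt
\item Put $E=E^{\ell-1}$, $j=(t-\ell+1)k$ and $X=E_k+(E-E_j)$.
\item Let $J=\cA(X,k,c)$ if $q=1$, and $J=\textsc{Refine}(X,q)$ otherwise.
\item $S\gets S\cup J$ and $E^\ell=E-E_JX_J^+(X_JX_J^+X)_k$.
\end{enumerate}
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:upper}
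Let $\cA$ satisfy Definition~\ref{def:box} with any $\epsilon>0$. Put $\hat\epsilon=\epsilon$ if $q=1$, and fix any $\hat\epsilon>\epsilon$ if $q\ge2$. For every $A$ and $t$, Algorithm~1 calls $\cA$ at most $qt$ times and
$$\Exp\,\FS{A-(CC^+A)_{tk}}\le\Big(1+\frac{\hat\epsilon}{q}\Big)^t\,\FS{A-A_{tk}}.$$
\end{theorem}

A lower bound needs a model, since an unrestricted booster could solve CSSP by itself and then force $\cA$ to return its solution.

\begin{definition}[Blind booster]
A blind booster is a deterministic procedure that makes calls $\cA(MA,k,c)$ and outputs all the columns of $A$ selected by these calls. Each matrix $M$ is an arbitrary function of $AA^\top$ and of the columns selected earlier.
\end{definition}

The boosting strategies of~\cite{DV,PMD} are blind, and so is Algorithm~1 (Section~\ref{sec:lower}).

\begin{theorem}\label{thm:lower}
Suppose some algorithm satisfies Definition~\ref{def:box} with parameters $k,c,\epsilon$. Fix $t\ge1$, $\eta>0$ and a blind booster making at most $T$ calls. There is a matrix $A$ with $\tau_{tk}=1$, and an algorithm $\cA$ with these parameters, for which the output satisfies
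$$\FS{A-CC^+A}\ge 1+\frac{\epsilon t^2}{T}-\eta .$$
If $T=t$, the right side can be replaced by $(1+\epsilon)^t-\eta$.
\end{theorem}

The table compares the bounds on the ratio of the error to $\tau_{tk}$.
\begin{center}\small
\begin{tabular}{c|c|c|c}
\# calls & {\bf Bound from~\cite{PMD}} & {\bf Theorem~\ref{thm:upper}} & {\bf Lower bound}\\\hline
&&&\\[-8pt]
$t\ge2$ & unbounded & $(1+\epsilon)^t$ & $(1+\epsilon)^t$\\[3pt]
$qt$ & unbounded for $t\ge2$ & $(1+\hat\epsilon/q)^t$ & $1+t\epsilon/q$
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} also shows the cost of using a box of fixed rank. If $t$ is known, one run of the algorithm of~\cite{BDM} at rank $tk$ with $tc$ columns has expected ratio about $1+2k/c$, with no growth in $t$. Our last result shows that an adaptive rule which examines individual columns does better still, without knowing $t$ and without randomness.

\begin{theorem}\label{thm:order}
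Given $A$ and an integer $b\ge4$, Algorithm~3 orders the columns of $A$ deterministically, using one SVD and polynomially many arithmetic operations. Let $C$ consist of the first $s$ columns. Simultaneously for all $s\le n$ and all $1\le r<\rank(A)$,
\begin{align}
\FS{A-(CC^+A)_r}&\le\Big(1+\frac{r}{(1-3/b)s-2b^2r}\Big)\tau_r
&&\text{if }(1-3/b)s>2b^2r,\label{eq:orderF}\\
\|A-CC^+A\|_2^2&\le \frac{8\tau_r}{s}&&\text{if }s\ge4b^2r.\label{eq:order2}
\end{align}
\end{theorem}

\noindent{\bf Comments.}
\begin{enumerate}\itemsep0pt
\item For $q=1$, Theorem~\ref{thm:upper} is~\eqref{eq:old} with the sum deleted, for the same box and the same budget of calls and columns. The improvement is strict whenever $t\ge2$ and $k<\rank(A)$. The condition $\epsilon<1$ is not needed.
\item Any constant-factor box can be boosted to any accuracy. Ratio $1+\eta$ at rank $tk$ takes at most $\hat\epsilon t^2/\ln(1+\eta)+t$ calls, and every blind booster needs $\epsilon t^2/\eta$. These counts agree asymptotically as $\eta\to0$ and $\hat\epsilon\to\epsilon$.
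\item If $\cA$ is deterministic, so is the guarantee of Theorem~\ref{thm:upper}. If each call instead meets its bound with probability $1-\beta$, the same proof gives the final bound with probability $1-qt\beta$.
\item For $c/k$ large, take $b=\lceil(c/k)^{1/3}\rceil$ in Theorem~\ref{thm:order} and read the columns in rounds of $c$. After \emph{every} round $t$ with $tk<\rank(A)$,
$$\FS{A-(CC^+A)_{tk}}\le\Big(1+\frac kc+O\big((k/c)^{4/3}\big)\Big)\tau_{tk}.$$
No method has worst-case ratio below $1+k/c$, even for one prescribed $t$~\cite[Section 9.2]{BDM}. The lower-order constants are large and we have not optimized them.
\end{enumerate}

\subsection{Related Work}

Norm sampling~\cite{FKV} gives additive error, and its adaptive version~\cite{DRVW,DV} reduces that error geometrically. For prescribed $r$ and $s$, relative error follows from leverage scores~\cite{DMM} or from the algorithm of~\cite{BDM}, whose expected ratio is $1+(2+o(1))r/s$. Guruswami and Sinop~\cite{GS} attain $(s+1)/(s+1-r)$, also deterministically, for a prescribed $s$ and with no rank constraint on the approximation $CC^+A$. Spectrum-dependent refinements appear in~\cite{DKM}.

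Adapting after every column gives randomly pivoted Cholesky or QR~\cite{CETW}, for which Epperly~\cite{Epp} proved bounds of nearly optimal order. That method produces a column order, but the bounds concern the expected error of $CC^+A$ at each $s$. The point of Theorem~\ref{thm:order} is that a single deterministic order meets all the rank-constrained bounds at once. Multi-round versions of DEIM are studied in~\cite{GH}. We know of no earlier improvement of~\eqref{eq:old} for a general black box.

Several of our tools are borrowed. The step size $1/i$ in {\sc Refine} comes from relaxed greedy approximation~\cite{Jones}. Lemma~\ref{lem:barrier} is a form of the barrier argument of~\cite{BSS,SS}, applied to principal submatrices as in~\cite{Rav}. Cai, Xu and Xu~\cite{CXX} related column selection to deletion from the inverse Gram matrix, and used barriers to bound the spectral error for a fixed budget. Our pivot is the usual greedy one~\cite{ABF}, applied to a transformed matrix. What Section~\ref{sec:order} adds is a way to restart the barrier at a larger rank while keeping the progress made at smaller ranks.

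\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first show that $q$ calls divide $\epsilon$ by nearly $q$. Choose $\delta\in(0,1)$ with $(1+\delta)^q\epsilon\le(1-\delta)\hat\epsilon$.

\begin{framed}
\noindent{\bf Algorithm 2:} $\textsc{Refine}(X,q)$
\begin{enumerate}\itemsep0pt
\item If $\rank(X)\le k$, return $\cA(X,k,c)$. Otherwise let $V$ hold the top $k$ right singular vectors of $X$, and put $L=\|X\|_2/\sqrt\delta$ and $J=\emptyset$.
\item For $i=1,\dots,q$:
\begin{enumerate}\itemsep0pt
\item Put $F=X-X_JX_J^+X$ and $\gamma=1/i$.
\item Let $W_*$ minimize $\FN{F(V-W)}$ over $W\in\R^{n\times k}$ with $\|W\|_2\le\gamma$. Write $W_*=U\Gamma$ with $U^\top U=I_k$.
\item Put $Z=[\,LU^\top;\,F(I-UU^\top)\,]$ and $J\gets J\cup\cA(Z,k,c)$.
\end{enumerate}
\item Return $J$.
\end{enumerate}
\end{framed}

Step 2(b) is a convex program. Like the SVD, it is taken to be solved exactly. The first lemma extracts what we need from one call.

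\begin{lemma}\label{lem:call}
Let $Z=[LU^\top;Y]$ with $U^\top U=I_k$, $YU=0$ and $\|Y\|_2^2\le\delta L^2$. There is a matrix $W\in\R^{n\times k}$, zero outside the rows selected by $\cA(Z,k,c)$, with
$$\Exp\,\FS{Z(U-W)}\le\frac{\epsilon}{1-\delta}\FS{Y}.$$
\end{lemma}
\begin{proof}
Write $Z=LOU^\top+\tilde Y$ with $O=[I_k;0]$ and $\tilde Y=[0;Y]$. Let $PZ$ be the best rank-$k$ approximation in the span of the selected columns. Choose $W$ on the selected rows with $ZW=PZU$, and put $h=\FS{Z(U-W)}=L^2\FS{(I-P)O}$. Since $\rank(P)\le k$,
$$\FS{P\tilde Y}\le\FS{P(I-OO^\top)}\,\|Y\|_2^2\le(k-\FS{PO})\,\delta L^2=\delta h.$$
Because $\tilde YU=0$, we get $\FS{Z-PZ}=h+\FS{Y}-\FS{P\tilde Y}\ge(1-\delta)h+\FS{Y}$. Now apply Definition~\ref{def:box}, noting that $\tau_k(Z)=\FS{Y}$.
\end{proof}

\begin{lemma}\label{lem:refine}
The output of {\sc Refine} satisfies $\Exp\,\FS{X-(X_JX_J^+X)_k}\le(1+\hat\epsilon/q)\,\tau_k(X)$.
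\end{lemma}
\begin{proof}
Assume $\rank(X)>k$ and put $\tau=\tau_k(X)$. Let $\nu_i$ be the value of $\FS{(X-X_JX_J^+X)V}$ after $i$ iterations. Condition on the first $i-1$ iterations, so $\nu_{i-1}=\FS{FV}$, and put $Y=F(I-UU^\top)$. Note that $\|\Gamma\|_2\le\gamma$.

The minimizer has three properties. First, $\gamma V$ is feasible, so
\begin{equation}\label{eq:p1}
\FN{F(V-W_*)}\le(1-\gamma)\FN{FV}.
\end{equation}
Second, \eqref{eq:p1} and the triangle inequality give $\gamma\FN{FU}\ge\FN{FW_*}\ge\gamma\FN{FV}$. Hence
\begin{equation}\label{eq:p2}
\FS{Y}=\FS{F}-\FS{FU}\le\FS{F(I-VV^\top)}\le\tau .
\end{equation}
Third, if $U^\top\Delta=0$, the curve $x\mapsto(U+x\Delta)(I+x^2\Delta^\top\Delta)^{-1/2}\Gamma$ is feasible for all real $x$, and passes through $W_*$ with derivative $\Delta\Gamma$. Therefore, in the Frobenius inner product,
\begin{equation}\label{eq:p3}
\langle F(V-W_*),\,F\Delta\Gamma\rangle=0 .
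\end{equation}

Lemma~\ref{lem:call} applies, since $\|Y\|_2^2\le\|X\|_2^2=\delta L^2$. Take its $W$ and put $H=U-W$. The columns of $FW$ lie in the span of the columns of $X$ selected up to and including this iteration. Thus $\nu_i\le\FS{F(V-W\Gamma)}$. Split
$$F(V-W\Gamma)=\big(F(V-W_*)+YH\Gamma\big)+FUU^\top H\Gamma .$$
By \eqref{eq:p1}, and \eqref{eq:p3} with $\Delta=(I-UU^\top)H$, the bracket has squared norm at most $(1-\gamma)^2\nu_{i-1}+\gamma^2\FS{YH}$. The last term has squared norm at most $\gamma^2\delta L^2\FS{U^\top H}$. Using $(x+y)^2\le(1+\delta)(x^2+y^2/\delta)$ and $\FS{ZH}=L^2\FS{U^\top H}+\FS{YH}$, we find
$$\nu_i\le(1+\delta)\big((1-\gamma)^2\nu_{i-1}+\gamma^2\FS{ZH}\big).$$
Lemma~\ref{lem:call} and \eqref{eq:p2} now give
$$\Exp\,\nu_i\le(1+\delta)\Big(\Big(1-\frac1i\Big)^2\Exp\,\nu_{i-1}+\frac{\epsilon\tau}{(1-\delta)i^2}\Big).$$
The first term vanishes for $i=1$, and induction yields $\Exp\,\nu_i\le\frac{(1+\delta)^i}{1-\delta}\cdot\frac{\epsilon\tau}{i}$. So $\Exp\,\nu_q\le\hat\epsilon\tau/q$, and \eqref{eq:basic} finishes the proof.
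\end{proof}

We turn to the theorem. Put $\alpha=1+\hat\epsilon/q$ and consider round $\ell$, conditioned on the earlier rounds. The matrix $X$ has the singular values of $E$ with those in positions $k+1,\dots,j$ removed, so $\tau_k(X)=\tau_j(E)$. Let $G=X_J^+(X_JX_J^+X)_k$, which has rank at most $k$. By Definition~\ref{def:box} if $q=1$, and by Lemma~\ref{lem:refine} otherwise,
$$\Exp\,\FS{X-X_JG}\le\alpha\,\tau_j(E).$$
The hidden part $D=E-X=E_j-E_k$ has rank at most $j-k$, and
\begin{equation}\label{eq:split}
E^\ell=E-E_JG=(X-X_JG)+(D-D_JG).
\end{equation}
The columns of $D-D_JG$ lie in the range of $D$, so $\tau_{j-k}(E^\ell)\le\FS{X-X_JG}$. Averaging over the earlier rounds,
$$\Exp\,\tau_{(t-\ell)k}(E^\ell)\le\alpha\,\Exp\,\tau_{(t-\ell+1)k}(E^{\ell-1}).$$
Chaining these inequalities gives $\Exp\,\FS{E^t}\le\alpha^t\tau_{tk}$.

Finally, $A-E^\ell$ has rank at most $\ell k$ and columns in the span of the columns selected so far. This follows by induction: the columns of $E_J$ differ from those of $A_J$ by vectors in the earlier span, and round $\ell$ adds $E_JG$. Hence $\FN{A-(CC^+A)_{tk}}\le\FN{E^t}$. \qed

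\medskip
Two steps carry the argument. In \eqref{eq:split}, the box may enlarge the hidden part arbitrarily, but it cannot raise its rank. In \eqref{eq:p3}, the query is chosen to cancel a cross term that would vanish on average for an unbiased sampler. This is why no unbiasedness is required of $\cA$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first check that the theorem covers Algorithm~1. Factor $A=BN$, where $B$ depends only on $AA^\top$ and $N$ has orthonormal rows. SVD truncation commutes with right multiplication by $N$, and $(MA)_J=MA_J$. In {\sc Refine}, projecting the columns of $W_*$ onto the row space of $X$ preserves feasibility and optimality, so $U$ can be taken in that space. Every step can therefore be carried out in the coordinates given by $N$, using only $B$ and the selected columns.

\paragraph{Reduction to a game.}
Let $r=tk$, $d=r+p$ and $\Sigma=\mathrm{diag}(LI_r,\,I_p/p)$ with $L\ge1$. We run the booster with $AA^\top=\Sigma$ and construct $A$ afterwards. For a query $M$, let $B=M\Sigma^{1/2}$, let $U$ hold $k$ top orthonormal eigenvectors of $B^\top B$, and let $Q=(I-UU^\top)B^\top B(I-UU^\top)$. Call $W\in\R^{d\times k}$ \emph{admissible} if
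$$U^\top W=I_k\qquad\text{and}\qquad\tr(W^\top QW)\le\epsilon\tr Q .$$
In that case
\begin{equation}\label{eq:adm}
\FS{B-BWU^\top}=\tr Q+\tr(W^\top QW)\le(1+\epsilon)\tau_k(B).
\end{equation}
To the $i$th new query we answer with the columns of $\Sigma^{1/2}\hat W_i$ and $c-k$ zero columns. Here $W_i$ is admissible and $\hat W_i$ is its rescaling to Frobenius norm $T^{-1/2}$. A repeated query receives its old answer. At the end, set
$$N=\Big[\hat W_1,\hat W_2,\dots,\;0_{d\times c},\;\big(I-\textstyle\sum_i\hat W_i\hat W_i^\top\big)^{1/2}\Big],\qquad A=\Sigma^{1/2}N .$$
Then $NN^\top=I$, $AA^\top=\Sigma$ and $\tau_r=1$. Distinct queries $M$ give distinct inputs $MA=BN$. Let $\cA$ give our answers on these inputs and run any valid algorithm elsewhere. It is valid by \eqref{eq:adm}, and the booster's run on $A$ is the one we simulated.

For $R\succeq0$, define the Schur complement $R/W$ by $x^\top(R/W)x=\min_y(x-Wy)^\top R(x-Wy)$. It is monotone in $R$, it satisfies $(R/W)/W'=R/[W,W']$, and $R-R/W$ is positive semidefinite of rank at most $\rank(W)$. The final error is $\tr(\Sigma/[W_1,W_2,\dots])$. It remains to choose the $W_i$.

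\paragraph{The bound for general $T$.}
Let $p$ be large and $p'=p-Tk$. We take $W_i=U_i+\Delta_i$. The vectors supported on the last $p$ coordinates and orthogonal to the columns of $U_i,\Delta_1,\dots,\Delta_{i-1}$ form a space of dimension at least $p'$. Compress $Q$ to this space. Its $k$ smallest eigenvalues sum to at most $(k/p')\tr Q$. Let $\Delta_i$ consist of the corresponding orthonormal eigenvectors, multiplied by $\sqrt{\epsilon p'/k}$. Then $W_i$ is admissible.

Write $[W_1,W_2,\dots]=[Z;Y]$, where $Z$ has $r$ rows. The $U_i$ have total squared norm at most $Tk$, and all columns of the $\Delta_i$ are mutually orthogonal. Therefore
$$\FS{Z}\le Tk,\qquad \frac{Y^\top Y}{p}\succeq\theta I,\qquad \theta=\frac{(\sqrt{\epsilon p'/k}-\sqrt{Tk})^2}{p}.$$
Let $R=\Sigma/[Z;Y]$. By the ridge regression formula and the arithmetic--harmonic mean inequality,
$$\sum_{l\le r}R_{ll}\ge\sum_{l\le r}\min_y\big(L\|e_l-Zy\|^2+\theta\|y\|^2\big)
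=\tr\Big(\frac IL+\frac{ZZ^\top}{\theta}\Big)^{-1}\ge\frac{r^2}{r/L+Tk/\theta}.$$
Also $R=\Sigma^{1/2}(I-P)\Sigma^{1/2}$ for an orthogonal projector $P$ of rank at most $Tk$, so $\sum_{l>r}R_{ll}\ge p'/p$. As $p,L\to\infty$ we have $\theta\to\epsilon/k$, and the two lower bounds add up to $1+\epsilon t^2/T$ in the limit.

\paragraph{The bound for $T=t$.}
We use the S-lemma~\cite{PT}: if $B_1,B_2$ are symmetric, $B_1$ has a negative eigenvalue, and $w^\top B_1w\le0$ implies $w^\top B_2w\le0$, then $B_2\preceq\mu B_1$ for some $\mu\ge0$.

Fix $0<\epsilon'<\epsilon$, and define
$$\xi_0=1,\qquad \xi_{\ell+1}=\frac{(1+\epsilon')L\,\xi_\ell}{L+\epsilon'\xi_\ell}.$$
All $\xi_\ell$ are at most $L$. Let $R$ be the Schur complement of $\Sigma$ after $\ell$ calls, and let $j=(t-\ell)k$. We maintain the following invariant, which holds for $\ell=0$: at least $j$ eigenvalues of $R$ are at least $L$, and $\sum_{l>j}\lambda_l(R)\ge\xi_\ell$. The first part persists because a call changes $R$ by rank at most $k$. A repeated or omitted call preserves the second part, since $\lambda_j(R)\ge L\ge\xi_{\ell+1}$.

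Consider a new query and write $\xi=\xi_\ell$. Let $\Pi$ project onto the top $j$ eigenvectors of $R$, and let $\Xi$ be $(I-\Pi)R$ scaled down to trace $\xi$. Then $R\succeq R':=L\Pi+\Xi$. If $Q=0$, replace it by $I-UU^\top$, which only restricts the admissible answers. Put
$$B_1=\frac{Q}{\tr Q}-\epsilon UU^\top,\qquad B_2=\frac{\Xi}{\xi}-\epsilon'\Pi .$$
We cannot have $B_2\preceq\mu B_1$ with $\mu\ge0$: the sums of the positive eigenvalues would force $\mu\ge1$, and the smallest eigenvalues would force $\mu\epsilon\le\epsilon'$. So some $w$ has $w^\top B_1w\le0<w^\top B_2w$. If $U^\top w=0$, add to $w$ a small multiple of a column of $U$, which preserves both inequalities. Scale so that $\|U^\top w\|=1$, and answer with
$$W=U+(I-UU^\top)\,w\,w^\top U .$$
This matrix is admissible, and its range contains $w$.

Put $x=\|\Pi w\|^2$ and $y=w^\top\Xi w>\epsilon'\xi x$. We have $R'/w=R'-R'ww^\top R'/(Lx+y)$, $\|R'w\|^2\le L^2x+\xi y$ and $\|R'\|_2\le L$. Passing from $R'/w$ to $R'/W$ changes the matrix by rank at most $k-1$. Therefore
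\begin{align*}
\sum_{l>j-k}\lambda_l(R/W)&\ge\sum_{l>j-1}\lambda_l(R'/w)\ge\tr(R'/w)-(j-1)L\\
&\ge\xi+\frac{(L-\xi)y}{Lx+y}\ge\xi+\frac{(L-\xi)\epsilon'\xi}{L+\epsilon'\xi}=\xi_{\ell+1}.
\end{align*}
The invariant is preserved, and the final error is at least $\xi_t$. This tends to $(1+\epsilon)^t$ as $L\to\infty$ and $\epsilon'\to\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:order}}\label{sec:order}

We may assume $\rank(A)\ge2$. Let $\sigma$ be the smallest nonzero singular value of $A$, and set
$$K=A^\top A+\frac{\sigma^2}{nb^2}I,\qquad \tilde\tau_\rho=\sum_{l>\rho}\lambda_l(K).$$
Then $\tilde\tau_r\le(1+b^{-2})\tau_r$ for $r<\rank(A)$. Fix an ordered orthonormal eigenbasis of $K$, and let $V_\rho$ hold its first $\rho$ vectors. The algorithm keeps the set $\Omega$ of unselected indices, and a matrix $D$ that records the progress of past epochs.

\begin{framed}
\noindent{\bf Algorithm 3: Column Ordering}
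\begin{enumerate}\itemsep0pt
\item $\Omega=\{1,\dots,n\}$; $D=0$.
\item For epochs $i=0,1,2,\dots$:
\begin{enumerate}\itemsep0pt
\item Put $\rho=2^i$, $\phi=(1+1/b)\tilde\tau_\rho$ and $x=-b\rho/\tilde\tau_\rho$.
\item Repeat $b^2\rho$ times. If $|\Omega|=1$, output its element and stop. Otherwise set $x\gets x+1/\phi$ and $N=\big((K^{-1}-D)[\Omega]-xI\big)^{-1}$, output an index $j$ maximizing $(N^2)_{jj}/N_{jj}$, and remove it from $\Omega$.
\item $D\gets D+xV_\rho V_\rho^\top$.
\end{enumerate}
\end{enumerate}
\end{framed}

Epoch $i$ begins after $b^2(2^i-1)<n$ selections. Hence $\rho<n$ and $\tilde\tau_\rho>0$.

\begin{lemma}\label{lem:barrier}
Let $B\succ0$ have order at least $2$, with $\tr B^{-1}\le\phi$. Then $B'=B-I/\phi\succ0$. Put $N=B'^{-1}$ and let $j$ maximize $(N^2)_{jj}/N_{jj}$. Deleting row and column $j$ from $B'$ leaves a matrix whose inverse has trace at most $\phi$.
\end{lemma}
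\begin{proof}
The eigenvalues $\mu_l$ of $B^{-1}$ are all less than $\phi$. So $B'\succ0$, and $N$ has eigenvalues $\nu_l=\mu_l/(1-\mu_l/\phi)$. The shift raises the trace of the inverse by $\sum_l\mu_l\nu_l/\phi$. After the deletion the inverse, padded with zeros, is $N-Ne_je_j^\top N/N_{jj}$. So the deletion lowers the trace by $(N^2)_{jj}/N_{jj}\ge\sum_l\nu_l^2/\sum_l\nu_l$. Both $\nu_l$ and $\nu_l/\mu_l$ increase with $\mu_l$, which gives
$$\sum_l\nu_l^2\sum_l\mu_l-\sum_l\nu_l\sum_l\mu_l\nu_l=\sum_{l<h}(\nu_l-\nu_h)(\nu_l\mu_h-\nu_h\mu_l)\ge0 .$$
Since $\phi\ge\sum_l\mu_l$, the decrease is at least the increase.
\end{proof}

We claim that $(K^{-1}-D)[\Omega]\succ0$ at the start of each epoch, and that after every selection
\begin{equation}\label{eq:inv}
(K^{-1}-D)[\Omega]\succ\max(x,0)\,I .
\end{equation}
The first assertion holds initially. Suppose it holds at the start of an epoch. The matrix $D$ is positive semidefinite, diagonal in the eigenbasis, and supported on the first $\rho$ vectors. So for $l>\rho$, the $l$th smallest eigenvalue of $K^{-1}-D$ is $1/\lambda_l(K)$. By Cauchy interlacing, the $l$th smallest eigenvalue of $(K^{-1}-D)[\Omega]$ is at least as large. Its remaining eigenvalues, at most $\rho$ in number, are positive. At the initial value of $x$, therefore,
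$$\tr\big((K^{-1}-D)[\Omega]-xI\big)^{-1}\le\frac{\rho}{|x|}+\tilde\tau_\rho=\phi .$$
Lemma~\ref{lem:barrier} keeps $(K^{-1}-D)[\Omega]-xI$ positive definite throughout the epoch. Deletions also preserve $(K^{-1}-D)[\Omega]\succ0$, which proves \eqref{eq:inv}. After $u_i$ selections in epoch $i$, the value of $x$ is
\begin{equation}\label{eq:gain}
x_i=\frac1{\tilde\tau_{2^i}}\Big(\frac{b}{b+1}\,u_i-b\,2^i\Big).
\end{equation}
This is positive for a complete epoch. As $V_\rho V_\rho^\top\preceq I$, Step 2(c) preserves the first assertion and the stated form of $D$. The claim follows.

Now fix $r$ and $s$. The case $s=n$ is trivial, so let $s<n$, and put $E=A-CC^+A$. For $z\in\R^n$, with $y$ ranging over vectors supported on the selected indices, block inversion gives
\begin{equation}\label{eq:schur}
\|Ez\|^2=\min_y\|A(z-y)\|^2\le\min_y\,(z-y)^\top K(z-y)=z_\Omega^\top\big(K^{-1}[\Omega]\big)^{-1}z_\Omega .
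\end{equation}

\paragraph{Proof of \eqref{eq:orderF}.}
Let the $s$th selection occur in epoch $i$, and let $i_0$ be least with $2^{i_0}\ge r$. Then $2^{i_0}-1\le2r-2$, and $s>2b^2r$ implies $i\ge i_0$. Put $g=\sum_{l=i_0}^{i}\max(x_l,0)$. By \eqref{eq:inv},
$$K^{-1}[\Omega]\succeq g\,(V_rV_r^\top)[\Omega].$$
In \eqref{eq:gain} we have $\tilde\tau_{2^l}\le\tilde\tau_r$ for $l\ge i_0$. Also $2^{i+1}-1\le2s/b^2+1$. Thus
$$\tilde\tau_r\,g\ge\frac{b}{b+1}\big(s-b^2(2r-2)\big)-b\Big(\frac{2s}{b^2}+1\Big)\ge\frac{b}{b+1}s-\frac{2s}{b}-2b^2r .$$
Since $\tau_r\ge(1-b^{-2})\tilde\tau_r$, this gives $\tau_r\,g\ge(1-3/b)s-2b^2r>0$. By \eqref{eq:schur}, each column $z$ of $V_r$ has $\|Ez\|^2\le1/g$. So $\FS{EV_r}\le r/g$, and \eqref{eq:basic} gives \eqref{eq:orderF}.

\paragraph{Proof of \eqref{eq:order2}.}
Let $i$ now be the last epoch whose selections are all among the first $s$. It exists because $s\ge b^2$. We have $s<b^22^{i+2}$, so $2^i>s/(4b^2)\ge r$. By \eqref{eq:gain} and $b\ge4$,
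$$x_i=\frac{b^22^i}{\tilde\tau_{2^i}}\Big(\frac b{b+1}-\frac1b\Big)\ge\frac s4\cdot\frac{11}{20}\cdot\frac{16}{17\,\tau_r}\ge\frac{s}{8\tau_r}.$$
Inequality \eqref{eq:inv} gives $K^{-1}[\Omega]\succeq x_iI$ at the end of that epoch, and later deletions preserve this. Hence \eqref{eq:schur} yields $\|E\|_2^2\le8\tau_r/s$. \qed

\section{Conclusion}

Any relative error CSSP-algorithm can be boosted to a higher rank and a higher accuracy with a bound that stays purely relative. For blind boosters we found the optimal ratio when $T=t$ and when $t=1$, and the asymptotically optimal number of calls for high accuracy. Without the black box, one deterministic order is nearly optimal for all ranks and all sufficiently oversampled budgets.

Some questions are left open. What is the optimal ratio when $t<T\ll\epsilon t^2$, where our two bounds separate? Can the parameter $b$ be removed from Theorem~\ref{thm:order}, and can the theorem be extended to $s$ close to $r$? Finally, we have counted calls and columns, and have neither optimized running times nor run experiments. It would be useful to know whether the convex program in {\sc Refine} has a cheaper substitute.

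\end{document}
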